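\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\TV{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Maximizing the Benefit of Search via the Greedy Algorithm:\\
A Dichotomy for Bayes Risk Objectives with Finitely Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a team of search agents can maximize the expected reduction in Bayes risk to within a constant factor. Each cell of the search area has finitely many hidden states and a bounded loss. Measurements are conditionally independent and come from a family of finite-outcome sensors that is closed under combination. The answer depends on one number $\kappa$, the largest ratio of the joint benefit of several sensors to the sum of their separate benefits. If $\kappa$ is finite, the objective is within a constant factor of an explicit submodular function, even when curvature bounds are vacuous. The constant depends on the decision problem and the family, but not on the number of agents or cells. Up to a constant, greedy planning on this function has the usual submodular guarantee, including under limited information. Conversely, every ratio above $1/\kappa$ is NP-hard to achieve for general path sets, which covers every constant when $\kappa$ is infinite. For a fixed problem with finitely many decisions that satisfies a no-ties condition, the best ratio has order $1/\kappa$, uniformly over sensor families.
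\end{abstract}

\section{INTRODUCTION}
A team searches an area in order to make a decision about each part of it. The natural measure of a search plan is therefore how much it lowers the expected cost of those decisions. This quantity is called the \emph{benefit of search} in subsea robotics \cite{mcmahon} and the value of information elsewhere. Optimal joint plans are intractable, so agents commonly plan in turn using the greedy algorithm. We ask for which decision problems and sensors this method, or any efficient method, can guarantee a fixed fraction of the optimal benefit.

For monotone submodular objectives the greedy algorithm attains one half of the optimum \cite{fisher}. The further loss when agents miss some earlier plans is bounded in \cite{gharesifard,grimsman}. Mutual information is submodular for conditionally independent measurements \cite{krause05}. The benefit of search is not, since a measurement too weak to change a decision is worthless on its own \cite{radner}.

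Biggs, McMahon, Baldoni and Stilwell \cite{biggs} address this by bounding the greedy algorithm in terms of the inverse generalized curvature $\beta$, extending \cite{gatmiry}. Their bounds vanish at $\beta=1$. That value already occurs when a fair coin is observed repeatedly through a symmetric noisy channel. In such cases curvature does not tell us whether the planning problem is hard or whether a better algorithm exists.

\textbf{Contributions:} We settle this question for every decision problem with finitely many states and bounded loss, and every family of conditionally independent finite-outcome sensors that is closed under combination. The deciding quantity is the complementarity $\kappa$ of Definition \ref{def.kappa}.

Our first and main contribution, Theorem \ref{thm.structure}, shows that if $\kappa$ is finite, then the benefit is within a constant factor of a submodular function. That function is built only from the benefit of repeating each sensor by itself. The implication is special to information: a general subadditive function on $n$ elements can be a factor of order $\sqrt n$ away from every submodular function \cite{sketching}. Our second contribution, Theorem \ref{thm.hard}, shows that exceeding the ratio $1/\kappa$ is NP-hard, which completes the dichotomy. Our third contribution, Theorem \ref{thm.generic}, matches this barrier up to a factor independent of the sensors, provided there are finitely many decisions and no ties in the sense of Definition \ref{def.margin}.

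The work nearest to the first contribution is that of Chen and Waggoner \cite{chenwaggoner}. They obtain a constant ratio when the value of information is exactly submodular, and they rule out approximation for general signals in an oracle model. Submodular surrogates are constructed in \cite{surrogates} for a different goal, that of adaptively determining a decision at low cost. Bounds through curvature and related ratios appear in \cite{bhargav}, and the interaction of two sensors is analyzed in \cite{shah}. We know of no earlier classification of the tractable cases. Scoring an item by the value of its independent copies is due to Sekar, Vojnovi\'c and Yun \cite{sekar}, who assume a submodular objective. Estimating functions of independent sums through truncated moments goes back to work such as \cite{klass}, where a growth condition is imposed on the function. We assume neither property.

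The nearest work to the second contribution is the hardness theory for coverage \cite{feige} and concave coverage \cite{barman}, and our reduction is a short adaptation of those methods. Earlier hardness results for the value of information \cite{krause09,chenwaggoner} design the decision problem to suit the reduction. Ours holds for each prescribed problem and family.

\textbf{Paper Overview:} Section \ref{sec.prelim} sets up the model. Section \ref{sec.properties} introduces the parameters and the surrogate. Section \ref{sec.bounds} states the three theorems, and Section \ref{sec.search} applies them to particular search problems. Section \ref{sec.conclusions} concludes. The appendices prove the theorems.

\section{Mathematical Preliminaries}\label{sec.prelim}
A \emph{decision problem} consists of a set $\Theta$ of $m$ states, a prior $p$ on $\Theta$, a nonempty and possibly infinite set $\mathcal D$ of decisions, and a loss $L:\mathcal D\times\Theta\to[0,1]$. Any bounded loss can be rescaled to this range. The state may include components, such as an environment type, that affect the sensors but not the loss. For $\ell\in\R^\Theta$ put
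\begin{equation}
R(\ell)\triangleq\inf_{\delta\in\mathcal D}\sum_{\theta}p_\theta L(\delta,\theta)\,\ell(\theta).
\end{equation}
This function is concave, positively homogeneous, and $1$-Lipschitz in the maximum norm. Vectors in $\R^\Theta$ are multiplied coordinatewise.

A \emph{sensor} $v$ has finitely many outcomes $y$, with probabilities $P_v(y|\theta)$. We write $P_v(y)\in\R^\Theta$ for the vector of these probabilities, and $\TV_v(\theta,\theta')$ for the total variation distance between the outcome distributions in two states.

\begin{definition}[Benefit]
The benefit of a sensor is the expected reduction in Bayes risk,
\begin{equation}
b(v)\triangleq R(\one)-\sum_yR(P_v(y))\in[0,1].
\end{equation}
\end{definition}

The product $vv'$ observes both sensors, independently given the state, and $v^k$ is the product of $k$ copies of $v$. For a finite list $S$ of sensors, possibly with repeats, $b(S)$ is the benefit of their product. For any function $u$ on sensors we write $u[S]=\sum_{v\in S}u(v)$. Discarding or randomly processing data cannot increase the benefit, so $b(S)$ is monotone in $S$. A \emph{family} $\mathcal F$ is a set of sensors that contains the uninformative sensor and is closed under products. Closure reflects the fact that one path may measure a cell several times.

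A \emph{search instance} over a decision problem and a family $\mathcal F$ has $N$ agents with disjoint, finite, explicitly listed path sets $\mathcal X_1,\dots,\mathcal X_N$. It has finitely many cells $h$ with weights $\omega_h\ge0$, each an independent copy of the decision problem. A path $a$ applies a sensor $v_{a,h}\in\mathcal F$ to cell $h$, and this sensor is uninformative if the path misses the cell. For a set $\mathcal S$ of paths, let $S_h$ be the list $(v_{a,h})_{a\in\mathcal S}$. The objective is
\begin{equation}\label{eq.objective}
f(\mathcal S)\triangleq\sum_h\omega_h\,b(S_h).
\end{equation}
A joint path $x$ contains one path $x_i\in\mathcal X_i$ for each agent, and $x^*$ denotes a joint path that maximizes $f$.

In the greedy algorithm for a set function $\hat f$, agent $i$ receives the paths $x_{\mathcal N_i}$ of a set $\mathcal N_i\subseteq\{1,\dots,i-1\}$ of earlier agents. It chooses a path whose marginal reward $\hat f(x_{\mathcal N_i}\cup\{x_i\})-\hat f(x_{\mathcal N_i})$ is at least $1/\eta$ times the largest available, where $\eta\ge1$. Let $G$ be the graph joining each $i$ to $\mathcal N_i$, and let $k^*(G)$ be its fractional clique cover number. If $\hat f$ is normalized, monotone and submodular, the output $x$ satisfies
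\begin{equation}\label{eq.greedy}
\hat f(x)\ge\frac{\hat f(x')}{1+\eta k^*(G)}\qquad\text{for every joint path }x'.
\end{equation}
This is the lower bound in \cite[Theorem 1]{grimsman} when $\eta=1$, and it follows from the case $\beta=0$ of \cite[Theorem 2]{biggs} in general. With full information, $k^*(G)=1$.

\section{Properties of the Objective Function}\label{sec.properties}
\begin{definition}[Complementarity]\label{def.kappa}
The complementarity of a decision problem and a family $\mathcal F$ is the least $\kappa\ge1$ such that
\begin{equation}\label{eq.kappa}
b(v_1\cdots v_n)\le\kappa\,\bigl(b(v_1)+\dots+b(v_n)\bigr)
\end{equation}
for all $n$ and all $v_1,\dots,v_n\in\mathcal F$. If no such number exists, $\kappa=\infty$.
\end{definition}

This is the reciprocal of the subadditivity ratio of \cite{bogunovic}, taken over the whole family. If $b$ has inverse generalized curvature at most $\beta<1$ on lists from $\mathcal F$, then every marginal reward of $v$ is at most $b(v)/(1-\beta)$. Hence $\kappa\le1/(1-\beta)$.

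No reverse inequality holds. Take two equally likely states and zero-one loss. Then $b(v)=\TV_v/2$, which is subadditive, so $\kappa=1$ for the family of all sensors. However, a sensor that reports the state correctly with probability $1/2+\epsilon\in(1/2,1)$ has $b(v)=b(v^2)=\epsilon<b(v^3)$, so $\beta=1$. Greedy planning on $f$ itself can fail here. If each agent may apply $v$ to a single cell or do nothing, the algorithm may stop measuring at benefit $\epsilon$, whereas the optimum tends to $1/2$ as $N$ grows. We therefore give the agents a different function to maximize.

\begin{definition}[Repetition Surrogate]\label{def.surrogate}
For $s\ge0$, a sensor $v$ and a list $S$, let
\begin{equation}
w_s(v)\triangleq\max_{1\le k\le N}\frac{(b(v^k)-s)_+}{k},
\qquad
g(S)\triangleq\min_{s\ge0}\bigl\{s+w_s[S]\bigr\}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem.submodular}
The function $g$ is normalized, monotone and submodular.
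\end{lemma}
\begin{IEEEproof}
The first two properties are immediate. For the third we use the lattice argument of \cite{topkis}. Let $S$ and $T$ be sublists of a common list, with minimizers $s$ and $t$. By symmetry assume $s\le t$, so that $w_t\le w_s$. Then
\[
g(S\cap T)+g(S\cup T)\le s+w_s[S\cap T]+t+w_t[T]+w_t[S\setminus T]\le g(S)+g(T).
\]
\end{IEEEproof}

The surrogate uses only the \emph{tables} $b(v),\dots,b(v^N)$ of the individual sensors. Given these tables, evaluating $g(S)$ amounts to minimizing a convex piecewise linear function with at most $N|S|$ breakpoints.

Two more quantities enter the constants in our bounds.

\begin{definition}[Separation Value]\label{def.sigma}
For states $\theta,\theta'$ let
\[
\sigma(\theta,\theta')\triangleq\inf\{b(v):v\in\mathcal F,\ \TV_v(\theta,\theta')\ge1/2\},
\]
where the infimum of the empty set is $1$. The separation value $\sigma$ is the smallest \emph{positive} number among these finitely many values.
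\end{definition}

Since $\sigma(\theta,\theta)=1$, the separation value always exists and is positive. It imposes no assumption.

\begin{definition}[Margin]\label{def.margin}
Suppose $2\le|\mathcal D|<\infty$, and fix a decision $\delta_0$ that is optimal under the prior. The gain vector of a decision $\delta$ is $\gamma^\delta(\theta)=p_\theta(L(\delta_0,\theta)-L(\delta,\theta))$. The margin is
\[
\mu\triangleq\min_{\delta\ne\delta_0}\ \min_{\emptyset\ne B\subseteq\Theta}\ \Bigl|\sum_{\theta\in B}\gamma^\delta(\theta)\Bigr|.
\]
\end{definition}

Thus $\mu>0$ means that no decision ties with $\delta_0$ conditional on any set of states. In this notation,
\begin{equation}\label{eq.gain}
b(v)=\sum_y\max_{\delta\in\mathcal D}\langle\gamma^\delta,P_v(y)\rangle .
\end{equation}

\section{Bounds for the Greedy Algorithm Given a Bayes Risk Objective}\label{sec.bounds}

\subsection{Finite Complementarity Implies Approximate Submodularity}
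\begin{theorem}\label{thm.structure}
Suppose a decision problem and a family $\mathcal F$ have $\kappa<\infty$. There is a constant $C$, depending only on $m$, $\kappa$ and $\sigma$, such that
\begin{equation}\label{eq.sandwich}
g(S)/C\le b(S)\le C\,g(S)
\end{equation}
for every $N$ and every list $S$ of at most $N$ sensors from $\mathcal F$. Consequently, in every search instance the greedy algorithm applied to $\hat f(\mathcal S)=\sum_h\omega_hg(S_h)$ returns a joint path $x$ with
\begin{equation}\label{eq.mainbound}
f(x)\ge\frac{f(x^*)}{C^2\,(1+\eta k^*(G))}.
\end{equation}
\end{theorem}

Appendix \ref{ap.structure} contains the proof. The family may contain infinitely many sensor types of arbitrarily small benefit, and the number of visits to a cell is not capped. Because \eqref{eq.sandwich} holds cell by cell, different cells may also have different decision problems and families, as long as $m$, $\kappa$ and $1/\sigma$ are bounded.

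\subsection{The Ratio $1/\kappa$ Cannot Be Exceeded}
\begin{theorem}\label{thm.hard}
Fix a decision problem, a family $\mathcal F$, and a number $\rho$ with $1/\kappa<\rho\le1$, where $1/\infty=0$. It is NP-hard to find a joint path with $f(x)\ge\rho f(x^*)$, even with centralized planning. The hard instances have unit weights and use a fixed finite list of sensors from $\mathcal F$.
\end{theorem}

Appendix \ref{ap.hard} gives the reduction. The hardness persists when the tables are supplied with the input, provided the table of each fixed sensor can be computed in time polynomial in $N$. This is so for finitely many decisions and rational data, since outcome sequences can be grouped by their counts. In that setting, and assuming $\mathrm P\ne\mathrm{NP}$, Theorems \ref{thm.structure} and \ref{thm.hard} show that \emph{a polynomial-time constant-factor approximation exists if and only if $\kappa<\infty$}. Whenever one exists, the full-information greedy algorithm on the repetition surrogate is one.

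\subsection{A Matching Bound for Finitely Many Decisions}
\begin{theorem}\label{thm.generic}
Suppose $2\le|\mathcal D|<\infty$ and $\mu>0$, and let $c_0=\mu^3/(768\,m^4|\mathcal D|)$. Every list $S$ of sensors satisfies
\begin{equation}\label{eq.super}
b(S)\ge c_0\min\{1,b[S]\}.
\end{equation}
Consequently, for any family with $\kappa<\infty$, the greedy algorithm applied to $\hat f(\mathcal S)=\sum_h\omega_h\min\{1,b[S_h]\}$ returns a joint path $x$ with
\begin{equation}\label{eq.genericbound}
f(x)\ge\frac{c_0\,f(x^*)}{\kappa\,(1+\eta k^*(G))}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{ap.generic}. The constant $c_0$ does not depend on the sensors. For a fixed decision problem of this kind, the best efficiently achievable ratio therefore lies between $c_0/(2\kappa)$ and $1/\kappa$ for every family, unless $\mathrm P=\mathrm{NP}$.

\section{Properties of the Benefit of Search}\label{sec.search}
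In the search model of \cite{biggs}, a state is a pair consisting of a number of targets $t\in\{0,1,2\}$ and an environment type. The loss of an estimate $\delta\in\{0,1,2\}$ is proportional to $3(t-\delta)_++(\delta-t)_+$. We use the exact joint posterior of the pair, whereas \cite{biggs} updates the environment belief from the environmental measurements alone. The two agree when there is one environment type.

For each $t$ the three losses are distinct. Hence $\mu>0$ for all priors outside a set of measure zero, and Theorem \ref{thm.generic} applies to agents carrying arbitrary and different finite-outcome sensors.

The hard case also occurs in this model. Take a single environment type and the sonar model
\[
P(z|t)=\sum_{j=0}^{\min(t,z)}\binom tjD^j(1-D)^{t-j}(1-A)A^{z-j}
\]
with $D=0.65$ and $A=0.4$, the first pair of parameters in \cite{biggs}. All counts $z\ge2$ have proportional likelihood vectors and may be merged, which gives a sensor $v$ with three outcomes. Choose the truncated Poisson prior of rate $0.1$, which is proportional to $(1,\,0.1,\,0.005)$.

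The estimate $0$ is optimal whenever the posterior odds of $t\ge1$ are at most $1/3$. We have $P(z|t)\le(1-D+D/A)^tP(z|0)\le2^tP(z|0)$, so these odds are at most $0.22$ after one pass. Thus $b(v)=0$. Many passes identify $t$, so $b(v^k)>0$ for large $k$, and $\kappa=\infty$. By Theorem \ref{thm.hard}, every constant ratio is NP-hard to achieve for this problem, although all agents carry the same sensor.

When the sensors are unrestricted and the decisions are finite in number, finiteness of $\kappa$ can be read from the loss. For a partition of $\Theta$, let $\pi$ denote the sensor that reveals the block containing the state.

\begin{proposition}\label{prop.criterion}
Let $2\le|\mathcal D|<\infty$ and let $\mathcal F$ consist of all sensors. Let $\mathcal D_0$ be the set of decisions that are optimal under the prior, and put $U=\{z\in\R^\Theta:\langle\gamma^\delta,z\rangle=0\text{ for all }\delta\in\mathcal D_0\}$. Then $\kappa<\infty$ if and only if $U$ is the space of vectors constant on the blocks of some partition with $b(\pi)=0$.
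\end{proposition}
\begin{IEEEproof}
Suppose such a partition exists. Let $T(v)$ be the sum of $\TV_v(\theta,\theta')$ over pairs in a common block. For $\delta\in\mathcal D_0$ we have $\langle\gamma^\delta,\one\rangle=0$, so \eqref{eq.gain} gives $b(v)\ge\frac12\sum_y|\langle\gamma^\delta,P_v(y)\rangle|$. Seminorms on $\R^\Theta$ with the same kernel are equivalent, so $b(v)\ge cT(v)$ for some $c>0$ independent of $v$. In the other direction,
\[
b(v)\le b(v\pi)\le b(\pi)+\sum_B\Bigl(1-\sum_y\min_{\theta\in B}P_v(y|\theta)\Bigr)\le T(v).
\]
Since $T$ is subadditive under products, $\kappa<\infty$.

Conversely, suppose $\kappa<\infty$. Take the partition from Step 1 of Lemma \ref{lem.linear}, which has $b(\pi)=0$. By \eqref{eq.gain}, for small $\epsilon>0$ the two-outcome sensor with likelihood vectors $\one/2\pm\epsilon z$ has zero benefit exactly when $z\in U$. If $z\in U$, all powers of this sensor have zero benefit by \eqref{eq.kappa}. Then $z(\theta)\ne z(\theta')$ implies $\sigma(\theta,\theta')=0$, so $z$ is constant on blocks. If $z$ is constant on blocks, the sensor can be simulated from $\pi$ and has zero benefit, so $z\in U$.
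\end{IEEEproof}

For example, classification among $m$ equally likely states under zero-one loss has $\kappa<\infty$, since $U$ consists of the constant vectors. In contrast, if the prior decision is unique and some sensor has positive benefit, then the family of all sensors has $\kappa=\infty$.

\section{CONCLUSIONS}\label{sec.conclusions}
For Bayes risk objectives with finitely many states, bounded loss and a product-closed family of conditionally independent sensors, unbounded complementarity is the only obstruction to a constant-factor guarantee. When it is absent, the objective is approximately submodular, and greedy planning on an explicit surrogate succeeds. When it is present, every constant ratio is NP-hard.

Our constants are not optimized, and they do not improve the numerical guarantee reported for the data set in \cite{biggs}. The hardness result uses arbitrary path sets and does not address planar geometry. We leave open whether the dependence on $\sigma$ in Theorem \ref{thm.structure} can be removed.

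\section*{APPENDICES}
\appendices

\section{Proof of Theorem \ref{thm.structure}}\label{ap.structure}
In this appendix $c$ and $C$ denote positive constants that depend only on $m$, $\kappa$ and $\sigma$. They may change between occurrences. All lists are drawn from $\mathcal F$, and $|z|$ is the Euclidean norm. We first replace the benefit by a convex function of a sum of independent vectors. We then show that each of its sublevel sets is described, up to constants, by one linear inequality. Finally we compare these inequalities with $g$.

We will repeatedly use the following \emph{grouping fact}. Items with nonnegative weights of total $A$ can be split into at most $1+2A/c$ groups, each of which is a single item or has weight at most $c$. To see this, start from singletons and merge two groups whenever their combined weight is at most $c$. At the end, at most one group has weight at most $c/2$.

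\subsection{Reduction to Sums of Independent Vectors}
\begin{lemma}\label{lem.linear}
There are a convex function $\Psi:\R^\Theta\to\R$ with $\Psi(0)=0$ and $\Psi(z)\ge|z|^2$, and finitely supported mean-zero random vectors $Z_v$ for $v\in\mathcal F$, with the following properties. Let $Z_S=\sum_{v\in S}Z_v$, with independent summands, and let $F(S)=\E\Psi(Z_S)$. Then
\begin{equation}\label{eq.compare}
c\min\{1,F(S)\}\le b(S)\le C\min\{1,F(S)\}.
\end{equation}
Moreover, whenever $S$ is the concatenation of lists $S_1,\dots,S_n$,
\begin{equation}\label{eq.Fsub}
F(S)\le C\sum_iF(S_i).
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: revealing the free information.}
Write $\theta\sim\theta'$ if $\sigma(\theta,\theta')>0$. Suppose there are sensors $v_n\in\mathcal F$ with $b(v_n)\to0$ and $\TV_{v_n}(\theta,\theta')\ge1/4$. For each $\epsilon>0$, Chebyshev's inequality gives a $k$, independent of $n$, such that $v_n^k$ tests $\theta$ against $\theta'$ with both error probabilities at most $\epsilon$. Also $b(v_n^k)\le\kappa k\,b(v_n)\to0$. In particular $\theta\not\sim\theta'$. With the triangle inequality for total variation, this shows that $\sim$ is transitive. It is therefore an equivalence relation. We call its classes blocks and let $\pi$ be the sensor that reveals the block.

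Fix $\epsilon>0$. For each inequivalent pair choose a sensor in $\mathcal F$ whose benefit and test errors are at most $\epsilon$, and let $e$ be the product of these sensors. Then $b(e)\le\kappa m^2\epsilon$. With probability at least $1-m\epsilon$ the true state wins all of its tests, and any two states that win all of their tests lie in the same block. Hence $e$ identifies the block with error probability at most $m\epsilon$, and
\[
b(S\pi)\le b(Se)+m\epsilon\le\kappa\bigl(b(S)+b(e)\bigr)+m\epsilon.
\]
Letting $\epsilon\to0$ gives
\begin{equation}\label{eq.free}
b(S)\le b(S\pi)\le\kappa\,b(S),\qquad b(\pi)=0.
\end{equation}

\emph{Step 2: linearization.}
For a sensor $v$ and a block $B$, let $Q_{v,B}$ be the average of the distributions $P_v(\cdot|\theta)$ over $\theta\in B$. Draw $y_B\sim Q_{v,B}$ independently for each block, and set
\[
Z_v(\theta)=\frac{P_v(y_B|\theta)}{Q_{v,B}(y_B)}-1\quad(\theta\in B),\qquad \chi(v)=\E|Z_v|^2.
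\]
Then $\E Z_v=0$. The function $z\mapsto R(\one)-\sum_BR((\one+z)\one_B)$ is convex and $C$-Lipschitz, and it vanishes at $0$ because $b(\pi)=0$. Subtract a supporting linear function at $0$ to obtain a convex, $C$-Lipschitz function $\Phi\ge0$ with $\Phi(0)=0$.

Let $\ell=\prod_{v\in S}(\one+Z_v)$. Homogeneity of $R$ and $\E\ell=\one$ give $b(S\pi)=\E\Phi(\ell-\one)$. In each coordinate, the terms in the expansion of $\ell$ are orthogonal. Thus, if $\chi[S]\le1$,
\[
\E\bigl(\ell(\theta)-1-Z_S(\theta)\bigr)^2\le e^{\chi[S]}-1-\chi[S]\le\chi[S]^2.
\]
Since $\Phi$ is Lipschitz, it follows that
\begin{equation}\label{eq.linearize}
|b(S\pi)-\E\Phi(Z_S)|\le C\chi[S]\qquad\text{if }\chi[S]\le1.
\end{equation}

\emph{Step 3: bounding the error by the benefit.}
Let $H_v(\theta,\theta')=1-\sum_y\sqrt{P_v(y|\theta)P_v(y|\theta')}$. Recall that $1-H$ is multiplicative under products and that $\TV\ge H$. For $\theta\in B$, convexity of the square gives
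\[
\E Z_v(\theta)^2\le\sum_{\theta'\in B}\sum_y\frac{(P_v(y|\theta)-P_v(y|\theta'))^2}{P_v(y|\theta)+P_v(y|\theta')}\le4\sum_{\theta'\in B}H_v(\theta,\theta'),
\]
where $0/0=0$. If $\chi[S]\ge4m^2$, some equivalent pair therefore has $\sum_{v\in S}H_v(\theta,\theta')\ge1$. The product sensor then has total variation at least $1-e^{-1}>1/2$ on that pair, so $b(S)\ge\sigma$. For any $S$ with $\chi[S]>0$, apply this to $\lceil4m^2/\chi[S]\rceil$ copies of $S$ and use \eqref{eq.kappa}. We obtain, for every $S$,
\begin{equation}\label{eq.chi}
b(S)\ge c\min\{1,\chi[S]\}.
\end{equation}

Now put $\Psi(z)=\Phi(z)+|z|^2$, so that $F(S)=\E\Phi(Z_S)+\chi[S]$. If $\chi[S]\le1$, then \eqref{eq.free}, \eqref{eq.linearize} and \eqref{eq.chi} give $cF(S)\le b(S)\le CF(S)$. If $\chi[S]>1$, then $F(S)>1$ and $c\le b(S)\le1$. Together with $b\le1$, these statements prove \eqref{eq.compare}.

For \eqref{eq.Fsub}, if $\chi[S]\le1$ we have $F(S)\le Cb(S)\le C\kappa\sum_ib(S_i)\le C\sum_iF(S_i)$. If $\chi[S]>1$, the Lipschitz property of $\Phi$ gives $F(S)\le C\chi[S]=C\sum_i\chi[S_i]\le C\sum_iF(S_i)$.
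\end{IEEEproof}

By Jensen's inequality, $F$ is monotone in the list.

\subsection{Sublevel Sets Are Approximately Half-Spaces}
\begin{lemma}\label{lem.level}
There are constants $c,C$ such that, for every $s>0$, some function $u:\mathcal F\to[0,\infty]$ satisfies the following for all lists $S$:
\begin{equation}\label{eq.level}
\text{(a) }\ F(S)\le s\ \Rightarrow\ u[S]\le C,
\qquad\qquad
\text{(b) }\ u[S]\le c\ \Rightarrow\ F(S)\le Cs.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: coordinates adapted to the level.}
Let $\mathcal K$ be the set of vectors $\E[Z_S\,\phi(Z_S)]$, where $F(S)\le s$ and $\phi$ is a real function with $|\phi|\le1$. This set is bounded because $\Psi(z)\ge|z|^2$. Let $W$ be its linear span.

Taking $\phi$ to be the indicator of an atom shows that $Z_v\in W$ almost surely whenever $F(v)\le s$. We set $u(v)=\infty$ for all sensors with $Z_v$ not supported in $W$. Such sensors occur in the hypothesis of neither (a) nor (b), and we disregard them from now on. If $W=\{0\}$, take $u=0$ on the remaining sensors and the proof is complete.

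Otherwise choose a basis $e_1,\dots,e_d\in\mathcal K$ of $W$ whose absolute determinant is at least half the supremum over all such bases. This is an approximate barycentric spanner \cite{awerbuch}. By Cramer's rule, every element of $\mathcal K$ has coordinates of absolute value at most $2$ in this basis. Let $\|\cdot\|$ be the $\ell_1$ norm in these coordinates. Taking $\phi$ to be the sign of the $i$th coordinate gives
\begin{equation}\label{eq.firstmoment}
F(S)\le s\ \Rightarrow\ \E|(Z_S)_i|\le2\qquad(1\le i\le d).
\end{equation}

\emph{Step 2: a slowly varying envelope.}
Write $e_i=\E[X\phi(X)]$, where $X=Z_{S'}$ and $F(S')\le s$. Given $X$, draw a sign $\varepsilon\in\{-1,1\}$ with conditional mean $(\phi(X)-\E\phi(X))/2$. This sign is fair, and $\E[X|\varepsilon]=\varepsilon e_i/2$.

For $\lambda\ge1$ choose an odd integer $n\in[12\lambda^2,14\lambda^2]$. Take $n$ independent copies $(X_j,\varepsilon_j)$ of this pair, and let $\zeta$ be the sign of $\sum_j\varepsilon_j$. Then
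\[
\E\Bigl[\sum_jX_j\Bigm|\zeta\Bigr]=\zeta\nu e_i,
\qquad
\nu=\tfrac12\E\Bigl|\sum_j\varepsilon_j\Bigr|\ge\tfrac12\sqrt{n/3}\ge\lambda,
\]
by Khintchine's inequality. For any list $S$, append $n$ copies of $S'$. Jensen's inequality and \eqref{eq.Fsub} give
\[
\tfrac12\E\Psi(Z_S+\nu e_i)+\tfrac12\E\Psi(Z_S-\nu e_i)\le C(F(S)+ns).
\]
The ball $\|y\|\le\lambda$ lies in the convex hull of the points $\pm\nu e_i$. Since $\Psi$ is convex and nonnegative, summing over $i$ gives
\begin{equation}\label{eq.shift}
\E\sup_{\|y\|\le\lambda}\Psi(Z_S+y)\le C(F(S)+\lambda^2s).
\end{equation}

For $z\in W$ define
\[
\bar\Psi(z)=\sup_{y\in W}\frac{\Psi(z+y)}{(1+\|y\|)^4}.
\]
Splitting the supremum over dyadic ranges of $\|y\|$ and applying \eqref{eq.shift} yields
\begin{equation}\label{eq.envelope}
F(S)\le\E\bar\Psi(Z_S)\le C(F(S)+s).
\end{equation}
The empty list gives $\bar\Psi(0)\le Cs$. Since $1+\|y+y'\|\le(1+\|y\|)(1+\|y'\|)$, we also have
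\begin{equation}\label{eq.slow}
(1+\|y\|)^{-4}\,\bar\Psi(z)\le\bar\Psi(z+y)\le(1+\|y\|)^4\,\bar\Psi(z).
\end{equation}

\emph{Step 3: expansion over jumps.}
Say that $v$ \emph{jumps} if $\|Z_v\|>1$. Define
\[
q(v)=\E\min\{\|Z_v\|^2,\|Z_v\|\},\qquad
J(v)=\E[\bar\Psi(Z_v);\ v\text{ jumps}],\qquad
u(v)=q(v)+\frac{J(v)}s.
\]
For a sublist $T$ of $S$ let $M_T=\E[\bar\Psi(Z_T);\ \text{every }v\in T\text{ jumps}]$, and let $M(S)=\sum_{|T|\ge2}M_T$. We claim that if $q[S]\le1/2$, then
\begin{equation}\label{eq.expansion}
c\,\E\bar\Psi(Z_S)\le\bar\Psi(0)+J[S]+M(S)\le C\,\E\bar\Psi(Z_S).
\end{equation}

The middle expression is $\sum_{T\subseteq S}M_T$. Fix $T$, let $Y=\sum_{v\in S\setminus T}Z_v\one\{\|Z_v\|\le1\}$, and let $E$ be the event that no member of $S\setminus T$ jumps. Since $\E Z_v=0$, we have $\|\E Y\|\le q[S]\le1/2$. Each coordinate of $Y-\E Y$ is a sum of independent centered variables bounded by $2$, with total variance at most $1/2$. Hence $\E(1+\|Y\|)^4\le C$. Also $\Pr(E)\ge1-q[S]\ge1/2$. Markov's inequality then gives $\E[(1+\|Y\|)^{-4};E]\ge c$.

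When exactly the members of $T$ jump, $Z_S=Z_T+Y$. The pair $(Y,E)$ is independent of the vectors indexed by $T$. Therefore \eqref{eq.slow} gives
\[
cM_T\le\E[\bar\Psi(Z_S);\ \text{exactly the members of }T\text{ jump}]\le CM_T.
\]
Summing over $T$ proves \eqref{eq.expansion}.

\emph{Step 4: proof of (b).}
The point is that $M$ grows at least quadratically under repetition, whereas $F$ grows at most linearly. Let $k\ge1$ be an integer with $kq[S]\le1/2$, and let $S^k$ be the list of $k$ copies of $S$. Each sublist $T$ of $S$ has $k^{|T|}$ copies in $S^k$, so $M(S^k)\ge k^2M(S)$. By \eqref{eq.expansion}, \eqref{eq.envelope} and \eqref{eq.Fsub},
\[
k^2M(S)\le C(F(S^k)+s)\le C(kF(S)+s).
\]
Applying \eqref{eq.envelope} and \eqref{eq.expansion} to $S$ itself now gives
\[
F(S)\le C_1\bigl(s+J[S]+F(S)/k\bigr),
\]
with a constant $C_1$ that does not depend on $k$. Fix $k=\lceil2C_1\rceil$. If $u[S]\le1/(2k)$, then $kq[S]\le1/2$ and $J[S]\le s$. Since $F(S)$ is finite, we conclude that $F(S)\le4C_1s$.

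\emph{Step 5: proof of (a).}
Let $F(S)\le s$ and put $V=\sum_{v\in S}\|Z_v\|^2$. The Marcinkiewicz--Zygmund inequality states that $\E(\sum_j\xi_j^2)^{1/2}\le C\,\E|\sum_j\xi_j|$ for independent mean-zero real variables, with an absolute constant. Applying it in each coordinate and using \eqref{eq.firstmoment} gives $\E\sqrt V\le C_2$ for a constant $C_2$.

Let $V_v=V-\|Z_v\|^2$, which is independent of $Z_v$. Since $\sqrt V\le\|Z_v\|+\sqrt{V_v}$, Jensen's inequality conditional on $Z_v$ gives
\[
C_2\ge\E\frac{V}{1+\sqrt V}
\ge\sum_{v\in S}\E\frac{\|Z_v\|^2}{1+\|Z_v\|+\sqrt{V_v}}
\ge\sum_{v\in S}\E\frac{\|Z_v\|^2}{1+\|Z_v\|+C_2}
\ge\frac{q[S]}{2+C_2}.
\]
Thus $q[S]\le C$. By the grouping fact, $S$ splits into at most $C$ groups $T$, each a singleton or with $q[T]\le1/2$. Every group satisfies $J[T]\le C\,\E\bar\Psi(Z_T)$, by definition in the first case and by \eqref{eq.expansion} in the second. Since $F(T)\le s$, \eqref{eq.envelope} gives $J[T]\le Cs$. Summing over the groups gives $J[S]\le Cs$, and hence $u[S]\le C$.
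\end{IEEEproof}

Lemma \ref{lem.level} also holds with $b$ in place of $F$. Let $c_1$ be the lower constant in \eqref{eq.compare}. If $s<c_1$, then $b(S)\le s$ implies $F(S)\le s/c_1$, and we use the function $u$ at level $s/c_1$. If $s\ge c_1$, then $u=0$ works because $b\le1$. Below, $u_s$ denotes the resulting function at level $s$, and (a) and (b) refer to this version.

\subsection{Comparison with the Surrogate}
\begin{IEEEproof}[Proof of Theorem \ref{thm.structure}]
Let $|S|\le N$. For the upper bound on $b(S)$, let $s$ attain the minimum defining $g(S)$, and take any $t>g(S)$. For $v\in S$ put $k_v=\min\{N,\lfloor t/w_s(v)\rfloor\}\ge1$, with $k_v=N$ if $w_s(v)=0$. Then $b(v^{k_v})\le s+k_vw_s(v)\le2t$. By (a), $u_{2t}(v)\le C/k_v$, and so
\[
u_{2t}[S]\le C\sum_{v\in S}\Bigl(\frac1N+\frac{2w_s(v)}t\Bigr)\le3C.
\]
Split $S$ into a bounded number of groups, each a singleton or of $u_{2t}$-weight at most $c$. A singleton has benefit at most $2t$, and every other group has benefit at most $Ct$ by (b). The product of each group lies in $\mathcal F$, so \eqref{eq.kappa} gives $b(S)\le Ct$. Now let $t$ decrease to $g(S)$.

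For the lower bound, take any $s>b(S)$. By (a), $u_s[S]\le C$. For $v\in S$ and $k\ge1$, split $k$ copies of $v$ into at most $1+2ku_s(v)/c$ groups, each a singleton or of $u_s$-weight at most $c$. Each group has benefit at most $Cs$, by $b(v)\le s$ or by (b). Hence \eqref{eq.kappa} gives a constant $C_3$ with
\[
b(v^k)\le C_3s\,(1+k\,u_s(v))\qquad\text{for all }k\ge1.
\]
It follows that $w_{C_3s}(v)\le C_3s\,u_s(v)$, and therefore $g(S)\le C_3s(1+u_s[S])\le Cs$. Letting $s$ decrease to $b(S)$ completes the proof of \eqref{eq.sandwich}.

Finally, $\hat f$ is normalized, monotone and submodular by Lemma \ref{lem.submodular}. On joint paths, \eqref{eq.sandwich} gives $\hat f/C\le f\le C\hat f$. Combining this with \eqref{eq.greedy} proves \eqref{eq.mainbound}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm.hard}}\label{ap.hard}
We use the following form of Label Cover \cite[Proposition 3.2]{barman}. An instance is a $d$-uniform hypergraph with edge set $\mathcal E$, two finite alphabets $\Lambda$ and $\Sigma$, and a map $\psi_{e,i}:\Lambda\to\Sigma$ for each edge $e$ and each vertex $i\in e$. A labeling assigns $x_i\in\Lambda$ to each vertex. For every fixed $d\ge2$ and $\epsilon>0$, it is NP-hard to distinguish between two cases:
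\begin{enumerate}
\item Some labeling makes the $d$ values $\psi_{e,i}(x_i)$ equal on every edge.
\item Under every labeling, these $d$ values are pairwise distinct on at least a $1-\epsilon$ fraction of the edges.
\end{enumerate}

\begin{IEEEproof}
Since $1\le1/\rho<\kappa$, there are $v_1,\dots,v_d\in\mathcal F$ with $\sum_jb(v_j)<\rho b^*$, where $b^*=b(v_1\cdots v_d)$. Necessarily $d\ge2$. Choose $\epsilon>0$ with $\sum_jb(v_j)+\epsilon db^*<\rho b^*$.

Given a Label Cover instance, create an agent for each vertex and give it one path for each label. Create a cell of unit weight for each pair in $\mathcal E\times\Sigma$. If $i$ is the $j$th vertex of $e$, then path $a$ of agent $i$ applies $v_j$ to the cell $(e,\psi_{e,i}(a))$. Paths make no other measurements.

In the first case, some joint path applies all $d$ sensors to one cell of every edge, so $f(x^*)\ge|\mathcal E|b^*$. Under any joint path, an edge with pairwise distinct values contributes $\sum_jb(v_j)$, and any other edge contributes at most $db^*$. A joint path with $f(x)\ge\rho|\mathcal E|b^*$ therefore has a repeated value on more than an $\epsilon$ fraction of the edges. This cannot happen in the second case. Counting such edges in the output of a $\rho$-approximation algorithm thus distinguishes the two cases.
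\end{IEEEproof}

\section{Proof of Theorem \ref{thm.generic}}\label{ap.generic}
\begin{IEEEproof}
By \eqref{eq.gain}, $b(v)\le\sum_{\delta\ne\delta_0}\sum_y\langle\gamma^\delta,P_v(y)\rangle_+$. Hence there is a decision $\delta\ne\delta_0$ whose gain vector $\gamma=\gamma^\delta$ satisfies
\[
\sum_{v\in S}\sum_y\langle\gamma,P_v(y)\rangle_+\ge b[S]/|\mathcal D|.
\]
Note that $\|\gamma\|_1\le1$ and $\mu\le1$. Say that $v$ raises an \emph{alarm} if its outcome has $\langle\gamma,P_v(y)\rangle>0$. Let $a_v(\theta)$ be the probability of this in state $\theta$, and put $a=\sum_{v\in S}a_v$. Then $\langle\gamma,a\rangle\ge b[S]/|\mathcal D|$.

For any event $E$ determined by the data and independent randomness, one may decide $\delta$ on $E$ and $\delta_0$ otherwise. Therefore
\begin{equation}\label{eq.event}
b(S)\ge\langle\gamma,\Pr(E|\cdot)\rangle.
\end{equation}
Let $\tau=\max_\theta a(\theta)$ and $\tau_0=32m^2/\mu^3$.

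\emph{Case 1: $\tau\ge\tau_0$.}
We have
\[
0\le\langle\gamma,a\rangle=\int_0^\tau\sum_{\theta:\,a(\theta)>s}\gamma(\theta)\,ds.
\]
The values $a(\theta)$ divide $[0,\tau)$ into at most $m$ intervals. On each of them the integrand is constant, with absolute value in $[\mu,1]$. The integrand is therefore positive on a set of length at least $\mu\tau/2$, and so on one of these intervals of length at least $\mu\tau/(2m)$. Let $s$ be the midpoint of that interval and let $B=\{\theta:a(\theta)>s\}$. Then $\langle\gamma,\one_B\rangle\ge\mu$.

Let $E$ be the event that there are more than $s$ alarms. In state $\theta$ the number of alarms has mean $a(\theta)$ and variance at most $\tau$, and $|a(\theta)-s|\ge\mu\tau/(4m)$. Chebyshev's inequality gives
\[
|\Pr(E|\theta)-\one_B(\theta)|\le\frac{16m^2}{\mu^2\tau}\le\frac\mu2.
\]
By \eqref{eq.event}, $b(S)\ge\mu/2\ge c_0$.

\emph{Case 2: $\tau<\tau_0$.}
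Retain each alarm independently with probability $\epsilon=1/(12m\tau_0)$. Let $o_v=\epsilon a_v/(\one-\epsilon a_v)$ be the vector of odds of a retained alarm. Since $\sum_v\|\epsilon a_v\|_\infty\le\epsilon m\tau\le1/12$, we have $\sum_v\|o_v\|_\infty\le1/6$. For a sublist $T$ of $S$ put
\[
\Gamma_T=\Bigl\langle\gamma,\ \prod_{v\in S}(\one-\epsilon a_v)\prod_{v\in T}o_v\Bigr\rangle.
\]
The vector paired with $\gamma$ is the probability that the retained alarms are exactly those of $T$. Computing the expected number of retained alarms, and using \eqref{eq.event}, we get
\begin{equation}\label{eq.gamma}
\sum_T|T|\,\Gamma_T=\epsilon\langle\gamma,a\rangle,\qquad\qquad b(S)\ge\sum_T(\Gamma_T)_+.
\end{equation}

We show that the terms with $|T|>m$ are controlled by the others. Enumerate the states as $\theta_1,\dots,\theta_m$. For each $T$ with $|T|>m$, choose distinct members $v_1,\dots,v_m$ of $T$. Then
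\[
\prod_{i=1}^m\bigl(o_{v_i}-o_{v_i}(\theta_i)\one\bigr)=0,
\]
because the $i$th factor vanishes at $\theta_i$. Expand this identity, multiply it by the remaining factors in $\Gamma_T$, and pair with $\gamma$. This gives
\[
|\Gamma_T|\le\sum_{\emptyset\ne I\subseteq\{v_1,\dots,v_m\}}|\Gamma_{T\setminus I}|\prod_{v\in I}\|o_v\|_\infty.
\]
Let $A_n=\sum_{|T|=n}|\Gamma_T|$. The pair $(T\setminus I,I)$ determines $T$, so summing gives $A_n\le\sum_{i=1}^m6^{-i}A_{n-i}$ for $n>m$. For these indices $n\le(i+1)(n-i)$, and $\sum_{i\ge1}(i+1)6^{-i}=11/25<1/2$. Hence $\sum_{n>m}nA_n\le\frac12\sum_{n\ge1}nA_n$, that is,
\[
\sum_{n>m}nA_n\le\sum_{n=1}^mnA_n.
\]
Combining this with \eqref{eq.gamma} yields
\[
\epsilon\langle\gamma,a\rangle\le\sum_{1\le|T|\le m}|T|\,(\Gamma_T+|\Gamma_T|)\le2m\,b(S).
\]
Since $\epsilon/(2m)=\mu^3/(768m^4)$, we obtain $b(S)\ge c_0\,b[S]$. The two cases together prove \eqref{eq.super}.

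Finally, $S\mapsto\min\{1,b[S]\}$ is normalized, monotone and submodular. By \eqref{eq.kappa} and $b\le1$, we have $b(S)\le\kappa\min\{1,b[S]\}$. Thus $c_0\hat f\le f\le\kappa\hat f$, and \eqref{eq.genericbound} follows from \eqref{eq.greedy}.
\end{IEEEproof}

\end{document}
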